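# An Exact Algorithm and Conditional Lower Bounds for a Forward Contract Problem Driven by a Random Walk

Claude

*Autonomous unpublished manuscript*

***Abstract*— Nascimento and Powell use concavity to learn optimal purchases of forward contracts without estimating the value function everywhere. We study how much computation can be saved when the decisions must be exactly optimal. There are $T$ periods and $B$ asset levels. The information process is a random walk on $N$ lattice points, with known distribution, independent of the final demand and energy price. Backward dynamic programming takes $\tilde O(TNB)$ arithmetic operations. If the price is an increasing affine or exponential function of the walk, and all periods have the same purchase limit, we compute an optimal policy in $\tilde O(T^5(N+B))$ operations. We then show that neither condition can simply be dropped. With unequal limits and affine prices, the Strong Exponential Time Hypothesis excludes time $(NB)^{1-\delta}2^{o(T)}$ for every $\delta>0$. With equal limits and arbitrary price functions, the directed $k$-cycle hypothesis excludes time $(N+B)^{2-\delta}$ at a constant horizon that depends on $\delta$.**

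## I. Introduction

We study the forward contract problem of Nascimento and Powell [1]. A firm buys a single asset over $T$ periods, at fluctuating prices and subject to a limit in each period, to meet a random demand at the end. A state consists of one of $N$ information states and one of $B$ asset levels.

The value function is concave in the asset level, so an optimal policy is described by the boundary between buying and waiting. When this boundary is monotone, it has length $O(N+B)$ in a table of size $NB$. The algorithm of [1] learns slopes only near the levels that it chooses, and is shown there to converge to optimal decisions. In experiments, it finds good policies much faster than backward dynamic programming. It is natural to ask whether an algorithm can guarantee optimality while paying only for the boundary.

Later work does not answer this question. The convergence theory is developed in [2], [3]. Recent regret bounds for exogenous information processes [4], [5] measure samples rather than computation. For independent random data, there are approximation schemes for scalar convex dynamic programs [6], [7], and #P-hardness when quantities are written in binary [6]. Such hardness does not distinguish $N+B$ from $NB$. Lattice and Fourier methods for the closely related swing contracts [8], [9] maintain a function of the price for each volume level.

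The closest algorithmic result we know is that of Ahmad et al. [10]. They use a monotone exercise boundary and fast convolution to price an American option without filling its price–time lattice. Their problem has no asset dimension.

Our main contribution is an algorithm and two lower bounds, all for information processes that are random walks. Let $L$ be the number of distinct subset sums of the purchase limits after period zero.

1. For increasing affine or exponential prices, an optimal policy can be computed in $\tilde O((TL)^3(N+B))$ arithmetic operations. With equal limits, $\tilde O(T^5(N+B))$ suffice. For fixed $T$ and $N=B$, this is essentially the square root of the number of states.
2. With unequal limits, the cost is $(NB)^{1-o(1)}$ under the Strong Exponential Time Hypothesis (SETH), unless a factor exponential in $T$ is allowed. This holds for affine prices. With $k$ distinct positive limits, the best exponent of $T$ in an algorithm near-linear in $N+B$ is of order $k$ under the same hypothesis.
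3. With arbitrary price functions and equal limits, no fixed polynomial saving over quadratic time holds for all constant horizons, under the directed $k$-cycle hypothesis.

To our knowledge, both the near-linear bound and the product lower bounds are new.

The algorithm combines two known ideas. One is bisection of a monotone policy, as in [11]. The other is displacement rank [12], which underlies fast Toeplitz solvers [13]. What joins them here is that eliminating the states whose decisions are already known leaves a matrix of small displacement rank. The lower bounds start from the Subset Sum theorem of [14] and the cycle hypothesis of [15].

Section II sets up the model, and section III treats two price processes. Section IV presents the algorithm, which section V analyzes. Section VI proves the lower bounds, and section VII concludes.

## II. The Problem Class

Purchases take place at $t=0,\dots,T-1$. The information process is $W_t=W_{t-1}+\hat W_t$, where $W_0\in\{0,\dots,n_0\}$ and the increments $\hat W_t\in\{0,\dots,n_t\}$ are independent. Any bounded integer increments can be made nonnegative by a deterministic shift. We write
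$$q_t(j)=\mathbb P(\hat W_t=j),\qquad N_t=n_0+\dots+n_t,\qquad N=N_{T-1}+1 .$$

The firm starts with no assets. After observing $W_t$, it buys $x_t\in\{0,\dots,M_t\}$ units at the unit price $P_t(W_t)$. A limit $M_t$ may be zero. Let $B_t=M_0+\dots+M_t$ and $B=B_{T-1}$.

At time $T$, a stock of $R$ units earns $\hat P^E\min(\hat D,R)$. The energy price $\hat P^E\ge0$ and the integer demand $\hat D$ are jointly independent of the walk. They enter the problem only through the nonincreasing sequence
$$u(R)=\mathbb E\big[\hat P^E1_{\{\hat D\ge R\}}\big],\qquad R=1,\dots,B.$$
Every nonnegative nonincreasing sequence arises in this way. We put $u(R)=0$ for $R>B$. The objective is expected revenue minus expected cost, and the input consists of $q_t$, $P_t$, $M_t$ and $u$.

Let $V_t(w,R)$ be the optimal post-decision value, with slopes $v_t(w,R)=V_t(w,R)-V_t(w,R-1)$. Then $v_{T-1}(w,R)=u(R)$ and, as in [1, section III-A],
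$$v_{t-1}(w,R)=\sum_jq_t(j)\max\Big(\min\big(P_t(w+j),v_t(w+j,R)\big),\,v_t(w+j,R+M_t)\Big).\tag{1}$$
Indeed, optimal purchases from levels $R-1$ and $R$ can be chosen so that both are zero, both equal $M_t$, or both reach the same level. By induction, the slopes are nonincreasing in $R$.

We work with the margins $g_t(w,R)=v_t(w,R)-P_t(w)$. Define
$$r_{t-1}(w)=\mathbb E P_t(w+\hat W_t)-P_{t-1}(w),\qquad r_{T-1}(w)=-P_{T-1}(w).$$
Then $g_{T-1}(w,R)=r_{T-1}(w)+u(R)$, and (1) becomes
$$g_{t-1}(w,R)=r_{t-1}(w)+\sum_jq_t(j)\Big[\min\big(g_t(w+j,R),0\big)+\max\big(g_t(w+j,R+M_t),0\big)\Big].\tag{2}$$

The problem has the *threshold property* if, for all $t$ and $R\ge1$, there is $a_t(R)\in\{-1,\dots,N_t\}$ such that
$$g_t(w,R)>0\iff w\le a_t(R),\qquad 0\le w\le N_t .$$
Concavity makes $a_t(R)$ nonincreasing in $R$. In state $w$, it is optimal to buy toward the largest level $R\le B_t$ with $w\le a_t(R)$, as far as the limit permits. Nothing is bought if there is no such level above the current stock.

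The notation $\tilde O$ hides polylogarithmic factors in the size parameters. A convolution of length $n$ costs $\tilde O(n)$ arithmetic operations, so evaluating (2) everywhere costs $\tilde O(TNB)$. When we discuss time rather than arithmetic operations, the data are $b$-bit integers over a common $b$-bit denominator.

## III. Applications

We verify the threshold property for two price processes. They are lattice versions of the random walk and geometric Brownian motion instances of [1, section VI], in which all limits are equal.

### A. Affine Prices

Let $P_t(w)=m_t+Aw$ with $A>0$. The margin $g_{T-1}$ is nonincreasing in $w$, and $r_t$ is constant for $t<T-1$. By (2), every $g_t$ is nonincreasing in $w$, which gives the threshold property. These prices are specified by $A$ and $m_0,\dots,m_{T-1}$.

### B. Exponential Prices

Let $P_t(w)=m_t\rho^w$ with $m_t>0$ and $\rho>1$. The function $\rho^{-w}g_{T-1}(w,R)=\rho^{-w}u(R)-m_{T-1}$ is nonincreasing in $w$. The functions $\rho^{-w}g_t$ satisfy (2) with weights $q_t(j)\rho^j$ and a constant in place of $r_{t-1}$. They are therefore all nonincreasing in $w$, and the threshold property follows.

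## IV. The Window Algorithm

We assume the threshold property in this section and the next. The algorithm bisects the range of asset levels. The thresholds at the two ends of an interval confine all intermediate thresholds to windows of information states, and only these windows are kept.

We first write (2) as a linear system. Let $O_t$ be the set of subset sums of $M_1,\dots,M_t$, with $O_0=\{0\}$, and let $L=|O_{T-1}|$. A *channel* is a triple $c=(t,o,\pm)$ with $o\in O_t$. The number of channels is $C$, where $2L\le C\le2TL$.

A *node* is a pair $p=(c,w)$ with $w\in\mathbb Z$. It is *feasible* if $0\le w\le N_t$. We write $p+1$ for $(c,w+1)$.

The matrix $Q$ is indexed by nodes. It has the entry $q_t(j)$ from $((t-1,o,\pm),w)$ to each of
$$((t,o,-),w+j)\qquad\text{and}\qquad((t,o+M_t,+),w+j),$$
and is zero elsewhere. For a set $S$ of nodes, let $1_S$ be its diagonal indicator matrix. For a vector $f$, define
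$$y^S[f]=(\mathrm{Id}-Q1_S)^{-1}f,\qquad K^S=(\mathrm{Id}-Q1_S)^{-1}Q .$$
The inverse is a finite geometric series, since $Q$ advances the period. The entry $K^S(p,p')$ is the total weight of the paths of positive length from $p$ to $p'$ whose interior nodes lie in $S$.

Fix a reference level $R$, and put $a_c(R)=a_t(R+o)$ for $c=(t,o,\pm)$. Let $S(R)$ consist of the nodes with $w\le a_c(R)$ in plus channels and those with $w>a_c(R)$ in minus channels.

We use $L+1$ *payoff vectors*, all zero at infeasible nodes. The vector $f_*$ equals $r_t(w)$ at the feasible nodes of period $t$. For $o\in O_{T-1}$, the vector $f_o$ is the indicator of the feasible nodes in the channels $(T-1,o,\pm)$. Let
$$f^R=f_*+\sum_{o\in O_{T-1}}u(R+o)f_o .$$
Successors of feasible nodes are feasible. Backward induction in (2) therefore gives
$$y^{S(R)}[f^R](c,w)=g_t(w,R+o)\quad\text{at every feasible node.}\tag{3}$$

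For any two sets $S,S'$, with $D=1_{S'}-1_S$, we have the resolvent identities
$$y^{S'}[f]=y^S[f]+K^SD\,y^{S'}[f],\tag{4}$$
$$K^{S'}=K^S+K^SDK^{S'}=K^S+K^{S'}DK^S.\tag{5}$$
To obtain (4), multiply $(\mathrm{Id}-Q1_S)y^{S'}[f]=f+QDy^{S'}[f]$ by $(\mathrm{Id}-Q1_S)^{-1}$. Taking $f$ to be a column of $Q$ gives the first identity in (5). Exchanging $S$ and $S'$ gives the second.

Now let $I=[R_1,R_2]$ be an interval of reference levels. Put $\ell_c=a_c(R_2)$ and $h_c=a_c(R_1)$. The *window* of channel $c$ is
$$J_c=\{(c,w):\ell_c\le w\le h_c+1\},$$
and $J=J(I)$ is the union of the windows.

The set $S_I=\bigcap_{R\in I}S(R)$ consists of the half-lines $w\le\ell_c$ in plus channels and $w>h_c$ in minus channels. For $R\in I$ and subintervals $I'\subseteq I$, monotonicity of the thresholds gives
$$S(R)\setminus S_I\subseteq J(I),\qquad S_I\subseteq S_{I'}\subseteq S_I\cup J(I),\qquad J(I')\subseteq J(I).\tag{6}$$

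The *anchors* of $I$ are the nodes $(c,w)$ with $w\in\{\ell_c,\ell_c+1,h_c,h_c+1\}$. The *summary* of $I$ consists of the following $O(C)$ vectors, each restricted to $J$:

- the rows and columns of $K^{S_I}$ at the anchors;
- the vectors $y^{S_I}[f]$ for the $L+1$ payoff vectors $f$.

Figure 1 states the algorithm.

```
STEP 0: Set Rmax = M if all limits equal M, and Rmax = B otherwise.
        Compute a_c(1) and a_c(Rmax) for all channels from (2).
STEP 1: Compute the summary of [1, Rmax] and put this interval on a list.
STEP 2: While the list contains I = [R1, R2] with R2 - R1 >= 2:
   STEP 2a: Remove I and set R = floor((R1 + R2)/2).
            Combine the stored vectors to form y^{S_I}[f^R] on J.
   STEP 2b: For each channel c, from the last period to the first:
            Compute y = y^{S(R)}[f^R] on J_c from (4).
            Set a_c(R) to the largest w in (l_c, h_c] with y(c,w) > 0,
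            or to l_c if there is none.
   STEP 2c: Compute the summaries of [R1, R] and [R, R2]
            from (4) and (5), and put both intervals on the list.
STEP 3: Return the thresholds.
```

Fig. 1. The window algorithm

## V. Complexity Analysis

Fix an interval $I$ and write $K=K^{S_I}$. We show that the summary determines $K$ on $J\times J$ and allows fast multiplication by it.

For a plus channel $e$, let $p_e=(e,\ell_e)$ and $\epsilon_e=-1$. For a minus channel $e$, let $p_e=(e,h_e)$ and $\epsilon_e=1$. Both $p_e$ and $p_e+1$ are anchors.

*Lemma 1:* For all nodes $p,p'$,
$$K(p+1,p'+1)-K(p,p')=\sum_e\epsilon_e\,K(p+1,p_e+1)\,K(p_e,p').\tag{7}$$

*Proof:* Let $S'=\{p:p+1\in S_I\}$. The matrix $Q$ is unchanged when both indices are shifted, so $K^{S'}(p,p')=K(p+1,p'+1)$. Shifting a half-line changes one node. Hence $1_{S'}-1_{S_I}$ has the entry $\epsilon_e$ at each $p_e$ and is zero elsewhere. The second identity in (5) now gives (7). ∎

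*Lemma 2:* Suppose the summary of $I$ is given. Let $z$ be a vector supported on $J$, whose blocks $z_c$ are revealed one channel at a time, from the last period to the first. Then $Kz$ can be computed on each $J_c$ before $z_c$ is revealed, in $\tilde O(C|J|)$ operations in total. The same holds for the transpose of $K$, with the periods in increasing order.

*Proof:* Number the nodes of each window from zero, and let $K_{cc'}(i,j)$ denote the block on $J_c\times J_{c'}$. The summary contains the sequences
$$\alpha_{ec}(i)=\epsilon_eK\big((c,\ell_c+i+1),p_e+1\big),\qquad\beta_{ec'}(j)=K\big(p_e,(c',\ell_{c'}+j)\big),$$
as well as the first row and column of every block.

Let $\Theta_{cc'}(i-j)$ be the Toeplitz matrix with that first row and column. Summing (7) along a diagonal gives
$$K_{cc'}(i,j)=\Theta_{cc'}(i-j)+\sum_e\sum_{k=1}^{\min(i,j)}\alpha_{ec}(i-k)\beta_{ec'}(j-k).$$
Therefore
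$$(Kz)_c(i)=\sum_{c'}\sum_j\Theta_{cc'}(i-j)z_{c'}(j)+\sum_e\sum_{k=1}^i\alpha_{ec}(i-k)Z_e(k),\tag{8}$$
where
$$Z_e(k)=\sum_{c'}\sum_{j\ge k}\beta_{ec'}(j-k)z_{c'}(j).$$

The block $K_{cc'}$ vanishes unless $c'$ belongs to a later period than $c$. We may thus evaluate (8) with all unrevealed blocks of $z$ set to zero.

When $z_{c'}$ is revealed, we update the sequences $Z_e$ with $C$ convolutions of length $O(|J_{c'}|)$. For channel $c$, the second sum in (8) takes $C$ convolutions of length $O(|J_c|)$. The first sum takes one convolution of length $O(|J_c|+|J_{c'}|)$ for each $c'$. Over all channels, these lengths add up to $O(C|J|)$.

For the transpose, exchange the roles of $\alpha$ and $\beta$ and transpose the Toeplitz blocks. ∎

We call one application of Lemma 2 a *sweep*. We can now state the upper bound.

*Theorem 1:* Under the threshold property, the window algorithm computes an optimal policy in
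$$\tilde O\big((TL)^3(N+B)\big)$$
arithmetic operations. If all limits are equal, it uses $\tilde O(T^5(N+B))$ operations. For $b$-bit data, the time is larger by a factor $\tilde O(Tb)$.

*Proof:* We begin with initialization. STEP 0 takes $O(C)$ convolutions of length $O(N)$, including those that compute the functions $r_t$.

For STEP 1, all windows and the supports of all payoff vectors lie in $-1\le w\le N$. Increments are nonnegative, so a path that leaves this range never returns. With $S=S_I$, we may therefore solve
$$y=f+Q1_Sy,\qquad K=Q+Q1_SK,\qquad K=Q+K1_SQ$$
on this range, period by period, for the required vectors, columns and rows. Each takes $O(C)$ convolutions. The total cost is $\tilde O(C^2N)$.

Next suppose that the summary and endpoint thresholds of $I$ are correct. In STEP 2b, use (4) with $S=S_I$ and $S'=S(R)$. By (6), the vector $z=Dy$ is supported on $J$.

Assume inductively that $z$ is known on the channels already processed. Lemma 2 gives $y$ on $J_c$. The nodes with $\ell_c<w\le h_c$ are feasible, and $\ell_c\le a_c(R)\le h_c$. By (3), STEP 2b therefore finds $a_c(R)$. This determines $D$ on channel $c$, and hence $z_c$. Thus one sweep finds all thresholds at the midpoint.

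In STEP 2c, let $I'$ be either half and take $S'=S_{I'}$. Now $D$ is known in advance and is supported on $J$. One sweep solves (4) for each payoff vector.

Each anchor $p$ of $I'$ lies in $J$. A sweep applied to the unit vector at $p$ gives $K(\cdot,p)$ on $J$. A second sweep solves the first identity in (5) for $K^{S'}(\cdot,p)$. Rows are obtained in the same way from the transpose and the second identity. Restricting to $J(I')$ gives the new summary.

This proves correctness by induction on the bisection. Processing $I$ takes $O(C)$ sweeps, or $\tilde O(C^2|J(I)|)$ operations, which also covers STEP 2a.

At a fixed depth there are at most $B$ intervals, and they have disjoint interiors. Since each $a_c$ is monotone, the differences $h_c-\ell_c$ over these intervals sum to at most $N$. Consequently
$$\sum_I|J(I)|\le C(N+2B).$$
There are $O(\log(B+1))$ depths, so the total is $\tilde O(C^3(N+B))$. The channels with $o=0$ supply all required thresholds.

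If all limits equal $M$, then $C\le2T^2$ and $B=TM$. The levels $R+o$, with $1\le R\le M$ and $o\in O_t$, cover $1,\dots,B_t$. At a fixed depth, the intervals $I+o$ have disjoint interiors even as $o$ varies. The differences $h_c-\ell_c$ thus sum to at most $2N$ over all intervals and all channels of one period. There are at most $2T^2M=2TB$ pairs of a channel and an interval. Hence $\sum_I|J(I)|=O(T(N+B))$, which gives the second bound.

Finally, every stored entry is a sum over paths of length at most $T$. The entries have a common denominator that is an $O(T)$th power of the input denominator, and each has $O(Tb+\log N)$ bits. Intermediate quantities in (8) are sums of products of a bounded number of such entries. Convolution by fast integer multiplication gives the time bound. ∎

Since $L\le2^{T-1}$, the algorithm is near-linear in $N+B$ for every fixed horizon, whatever the limits. With $k$ distinct positive limits, $L\le T^k$.

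## VI. Lower Bounds

The lower bounds apply to all algorithms on a word RAM. If the hypotheses are assumed for randomized algorithms, they also apply to bounded-error algorithms, including those that work by simulation.

### A. Unequal Limits

SETH asserts that for every $\varepsilon>0$ there is a $k$ such that $k$-SAT on $n$ variables cannot be solved in time $O(2^{(1-\varepsilon)n})$. We use the following theorem of Abboud, Bringmann, Hermelin and Shabtay [14].

> Under SETH, for every $\varepsilon>0$ there is $\eta'>0$ such that Subset Sum with $n$ items and target $\tau$ cannot be solved in time $O(\tau^{1-\varepsilon}2^{\eta'n})$.

We will store the high digits of a subset sum in the price and the low digits in the asset level. The difficulty is that an optimal buyer must be made to move the two together.

Fix positive integers $n,A,H$. For affine prices, $r_{t-1}$ is the constant
$$\mu_t=m_t-m_{t-1}+A\,\mathbb E\hat W_t,\tag{9}$$
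which we can choose freely. By (2), one period can implement any of the following maps on functions $g:\mathbb Z^2\to\mathbb Q$:
$$\begin{aligned}
\mathrm{Add}_\mu\,g(w,R)&=g(w,R)+\mu,\\
\mathrm{Coin}_j\,g(w,R)&=\tfrac12\big[g(w,R)+g(w+j,R)\big],\\
\mathrm{Buy}_M\,g(w,R)&=\min(g(w,R),0)+\max(g(w,R+M),0).
\end{aligned}$$
The first two use a limit of zero. Three periods implement $\mathrm{Buy}^\theta_M=\mathrm{Add}_\theta\,\mathrm{Buy}_M\,\mathrm{Add}_{-\theta}$.

These maps preserve monotonicity in $R$ and commute with translations. They also commute with positive scaling, provided $\mu$ and $\theta$ are scaled. Put
$$z(w,R)=Aw+HR,\qquad\Gamma=2nAH,\qquad\Lambda=7nH,\qquad M=17nA,$$
and let $[g]=\max(0,\min(g,1))$. We call $F:\mathbb Z^2\to[0,1]$ a *step* if $F=1$ where $z<-\Gamma$ and $F=0$ where $z>\Gamma$.

*Lemma 3:* Let $0\le d<H$ and $0\le e<A$ be integers. Suppose that $F$ and
$$F'(w,R)=\tfrac12\big[F(w,R)+F(w+d,R+e)\big]$$
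are steps, that $g$ is nonincreasing in $R$, and that $[g]=F$. Obtain $g'$ from $g$ by applying, in this order,
$$\mathrm{Buy}^1_M,\quad\mathrm{Buy}_M,\quad\mathrm{Coin}_{\Lambda+d},\quad\mathrm{Buy}^{1/2}_e,\quad\mathrm{Coin}_\Lambda,\quad\mathrm{Add}_{-1/4}.$$
This takes ten periods. The function $\tilde g(w,R)=2g'(w-\Lambda,R-M)$ equals $F'$ where $|z|\le2\Gamma$, and $[\tilde g]=F'$ everywhere.

*Proof:* We have $HM=8.5\Gamma$, $A\Lambda=3.5\Gamma$ and $Ad+He<\Gamma$. Let $g_1$ and $g_2$ be the results of the first two maps.

If $z(w,R)\ge-7\Gamma$, then $g(w,R+M)\le0$, so $g_1(w,R)=\min(g(w,R),1)$. Also, $g_1\ge1$ wherever $z<-\Gamma$. It follows that
$$g_2(w,R-M)=F(w,R)\qquad\text{if }|z(w,R)|\le7\Gamma.$$

Fix $(w,R)$ with $|z|\le2\Gamma$. The value $\tilde g(w,R)$ depends on this translate of $g_2$ only at points with $-5.5\Gamma\le z\le6.5\Gamma$. We may therefore apply the remaining maps to $F$ itself.

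We have
$$\mathrm{Coin}_{\Lambda+d}F(w,R)-\tfrac12=\tfrac12\big(F(w,R)-1\big)+\tfrac12F(w+\Lambda+d,R).$$
The first term is nonpositive and the second is nonnegative. At any point at most one is nonzero, because $A\Lambda>2\Gamma$. The map $\mathrm{Buy}_e^{1/2}$ thus shifts only the second term, and produces
$$\tfrac12\big[F(w,R)+F(w+\Lambda+d,R+e)\big].$$

After $\mathrm{Coin}_\Lambda$, the value at $(w-\Lambda,R)$ is
$$\tfrac14\big[F(w-\Lambda,R)+F(w+d,R+e)+F(w,R)+F(w+\Lambda+d,R+e)\big].$$
The first term in brackets is one and the last is zero. This value is $\frac14+\frac12F'(w,R)$, which proves the first claim.

Since $H\le\Gamma$, every $w$ has a level $R$ with $\Gamma<z\le2\Gamma$, where $\tilde g=0$. It also has a level with $-2\Gamma\le z<-\Gamma$, where $\tilde g=1$. Monotonicity in $R$ proves the second claim. ∎

*Theorem 2:* Assume SETH. For every rational $\alpha>0$ and every $\delta\in(0,1)$, there is $\eta>0$ such that no algorithm finds an optimal first purchase in time
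$$(NB)^{1-\delta}\,2^{\eta T}\,b^{O(1)}.$$
This holds even when all of the following restrictions are imposed:

- prices are positive and affine, $W_0=0$ and $M_0=1$;
- each increment is deterministic or uniform on two values;
- $N$ and $B^\alpha$ agree up to a factor polynomial in $T$.

*Proof:* Take a Subset Sum instance with positive items $s_1,\dots,s_n\le\tau$. Choose powers of two $A,H$ with $\tau<AH=O(\tau)$ and $H=\Theta(A^\alpha)$. Write $s_i=Ad_i+e_i$, where $0\le d_i<H$ and $0\le e_i<A$.

A subset has sum $\tau$ exactly when its vectors $(d_i,e_i)$ add up to a pair of nonnegative integers $(\kappa,\lambda)$ with $A\kappa+\lambda=\tau$ and $\lambda<nA$. There are at most $n$ such pairs, and we build one instance for each. Note that $z(\kappa,\lambda)\le\Gamma$.

Start with $g^0(w,R)=-z(w,R)+1_{\{R=0\}}$, which is nonincreasing in $R$. Then
$$F_0(p):=[g^0](p)=1_{\{z(p)<0\}}+1_{\{p=(0,0)\}}.$$
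Define $F_i(p)=\frac12[F_{i-1}(p)+F_{i-1}(p+(d_i,e_i))]$. Each $F_i$ is a step, since the numbers $z(d_i,e_i)$ are nonnegative and sum to less than $\Gamma$.

Apply Lemma 3 for $i=1,\dots,n$, multiplying the constants $\mu,\theta$ of the $i$th application by $2^{1-i}$. The resulting function satisfies
$$g^n(-\kappa-n\Lambda,-\lambda-nM)=2^{-n}F_n(-\kappa,-\lambda)=4^{-n}(\nu+\sigma).$$
Here $\sigma$ counts the subsets with vector sum $(\kappa,\lambda)$, and $\nu$ counts those whose vector sum $p$ has $z(p)<z(\kappa,\lambda)$.

The count $\nu$ is cheap to compute. All numbers $z(d_i,e_i)$ are multiples of $\min(A,H)$ and are less than $2AH$. The usual knapsack recursion therefore finds $\nu$ in $O(n^2\max(A,H))$ additions. We append one period that subtracts $4^{-n}(\nu+\frac12)$.

Assign these maps, in order, to the periods $T-1,\dots,1$, where $T=10n+2$. Let $W_0=0$ and $M_0=1$. Then
$$N=1+\sum_i(2\Lambda+d_i)=\Theta(n^2H),\qquad B=1+\sum_i(2M+e_i)=\Theta(n^2A).$$

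It remains to realize the terminal function. Put $w^*=\kappa+n\Lambda$, $R^*=\lambda+nM+1$ and $U=AN+HB+T$. Choose
$$u(R)=U-HR+1_{\{R=R^*\}}\quad(1\le R\le B),\qquad m_{T-1}=U-Aw^*-HR^*,$$
and determine the other $m_t$ from (9). The sequence $u$ is positive and nonincreasing. All prices are positive, because $w^*\le N$, $R^*\le B$ and $|\mu_t|\le1$.

For $R\le B$, we have $g_{T-1}(w,R)=g^0(w-w^*,R-R^*)$. No larger level affects $g_0(0,1)$, so
$$g_0(0,1)=4^{-n}\big(\sigma-\tfrac12\big).$$
The optimal first purchase is thus unique, and equals one exactly when $\sigma\ge1$.

The data have $b=O(n+\log\tau)$ bits, and $NB=O(n^4\tau)$. The construction takes time $\tau^\zeta(n+\log\tau)^{O(1)}$, where $\zeta=\max(1,\alpha)/(1+\alpha)<1$.

Let $\varepsilon=\frac12\min(\delta,1-\zeta)$, take $\eta'$ from [14], and set $\eta=\eta'/20$. An algorithm with the stated running time would solve Subset Sum in time $O(\tau^{1-\varepsilon}2^{\eta'n})$, a contradiction. ∎

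*Corollary 1:* Assume SETH and fix $k\ge1$. Consider affine prices and at most $k$ distinct positive limits. If $s,s'\ge0$ and $s/k+s'<2$, no algorithm finds an optimal first purchase in time $T^s(N+B)^{s'}b^{O(1)}$.

*Proof:* If $g$ is nonincreasing in $R$, at most one of the two terms defining $\mathrm{Buy}_jg$ is nonzero. Hence $\mathrm{Buy}_i\mathrm{Buy}_jg=\mathrm{Buy}_{i+j}g$.

Use the construction above with $A=H=\Theta(\sqrt\tau)$, and let $\beta=\lceil(M+1)^{1/k}\rceil$. Expanding each positive limit in base $\beta$ replaces its period by at most $k\beta$ periods with limits in $\{1,\beta,\dots,\beta^{k-1}\}$. This leaves $N$, $B$ and the first decision unchanged, and gives $T\le n^{O(1)}A^{1/k}$.

The supposed algorithm would solve Subset Sum in time $A^{\max(1,\,s/k+s')}(n+\log\tau)^{O(1)}$, contradicting [14]. ∎

Under SETH, a near-linear algorithm must therefore have exponent at least $k$ in $T$. Theorem 1 achieves exponent $3k+4$, including the cost of the arithmetic.

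### B. Arbitrary Price Functions

We now keep the limits equal and let each $P_t$ be an arbitrary table. Concavity and the random walk remain, but the threshold property may fail.

The directed $k$-cycle hypothesis [15] asserts that for every $\varepsilon>0$ there is a constant $k$ such that a cycle of length $k$ in a directed graph with $m$ edges cannot be detected in time $O(m^{2-\varepsilon})$.

We use two standard tools.

- Color coding [16] reduces this problem, for fixed $k$ and in near-linear time, to $O(\log m)$ graphs whose edges run from color $i$ to color $i+1$ modulo $k$. In these graphs, every closed walk of length $k$ is a cycle.
- The Beneš network [17] factors any permutation of $\{0,\dots,2^s-1\}$, in near-linear time, into $2s-1$ permutations. Each factor moves every point by $0$ or $\pm2^j$, where $j$ depends only on the factor.

*Theorem 3:* Assume the directed $k$-cycle hypothesis. For every $\delta\in(0,1)$ there is a constant horizon $T$ such that, for arbitrary nonnegative price tables, no algorithm computes optimal first purchases for all values of $W_0$ in time $O((N+B)^{2-\delta})$. This holds with equal limits and $b=O(\log N)$.

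*Proof:* Take $k$ from the hypothesis with $\varepsilon=\delta/2$. By color coding, it suffices to detect a closed walk of length $k$. We express this as a product of matrices with few nonzero diagonals, and then encode that product in the prices.

Give each vertex a consecutive block of slots: one for each incoming edge, followed by one for each outgoing edge. Add singleton blocks until there are $S=2^s=O(m)$ slots. Consider the following moves:

1. For $j=0,\dots,s-1$ in turn, either stay or advance by $2^j$ within the current block.
2. Continue only from a slot of an outgoing edge.
3. Apply the permutation that exchanges the two slots of every edge.

From an incoming slot, these moves can traverse any outgoing edge of the vertex. Every completed sequence of moves traverses exactly one edge. By the Beneš factorization, the moves form a product of $3s$ zero-one matrices, each with at most three nonzero diagonals. The $k$th power of this product has a positive diagonal entry exactly when the graph has a closed walk of length $k$.

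Divide the $3ks$ factors into $G=\lceil20k/\delta\rceil$ consecutive groups of nearly equal length. The product within a group has at most $3^{\lceil3ks/G\rceil}=O(m^{\delta/4})$ nonzero diagonals. Its support can be computed in time $\tilde O(m^{1+\delta/4})$. If any such product is zero, there is no closed walk of length $k$.

Let $W_0$ range over $\{0,\dots,S-1\}$. We represent each group by two periods, in which some information states are declared *open*. Suppose the product $\Pi$ of the group has nonzero diagonals at offsets $d_1,\dots,d_h\in(-S,S)$.

- The first increment is uniform on $\{d_i+3Si:1\le i\le h\}$. The open states are the numbers $w'+3Si$ for which $w'$ and $w'-d_i$ are slots and $\Pi(w'-d_i,w')>0$.
- The second increment is uniform on $\{-3Si:1\le i\le h\}$. The open states are $0,\dots,S-1$.

The spacing $3S$ makes the index $i$ unambiguous. The walk can therefore pass from slot $w$ to slot $w'$ through open states exactly when $\Pi(w,w')>0$.

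Let $T=2G+1$. Let $\pi(w,w')$ be the probability, given $W_0=w$, of reaching $W_{T-1}=w'$ through open states only. We must decide whether some $\pi(w,w)$ is positive.

For $t\ge1$, give every state that is not open the price zero. Give open states the price $S+1$, except in period $T-1$, where the open state $w'$ has price $w'+1$. Let all limits equal $S+2$, and let $u(R)=\max(S+2-R,0)$.

All slopes at levels $R\ge S+2$ vanish, and all slopes lie in $[0,S+1]$. Thus (1) gives
$$v_0(w,R)=\psi_w(u(R)),\qquad\psi_w(y)=\sum_{w'}\pi(w,w')\min(w'+1,y).$$
Taking a second difference,
$$\pi(w,w)=2\psi_w(w+1)-\psi_w(w)-\psi_w(w+2).$$
It therefore suffices to find three slopes for each $w$, all at levels $R\le M_0$.

These slopes are multiples of $1/\Delta$, where $\Delta=m^{O(1)}$ is the product of the support sizes of the increments. They do not depend on $P_0$. If $P_0(w)$ is an odd multiple of $1/(2\Delta)$, the optimal first purchase is at least $R$ exactly when $v_0(w,R)>P_0(w)$. We can choose $P_0(w)$ separately for each $w$. Simultaneous binary searches thus recover all required slopes with $O(\log m)$ calls to the supposed algorithm.

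After shifting the increments to be nonnegative, $N=O(m^{1+\delta/4})$, $B=O(m)$ and $b=O(\log m)$. The total time is
$$\tilde O\big(m^{(1+\delta/4)(2-\delta)}\big)=O\big(m^{2-\delta/2}\big),$$
contrary to the choice of $k$. ∎

## VII. Conclusions

For forward contracts with affine or exponential random walk prices and equal limits, the idea in [1] of working near the optimal boundary leads to an exact algorithm. Its operation count is near-linear in $N+B$ and polynomial in the horizon. Under the stated hypotheses, either unequal limits or arbitrary price functions restore essentially the full cost $NB$ for algorithms that are polynomial in the horizon.

These are asymptotic results about exact decisions. The algorithm requires the distributions as input, and because of the factor $T^5$ we claim no speedup at the sizes tested in [1]. The hard instances use increments whose distributions vary with time. In Theorem 2 the decision margin is exponentially small in $T$, so the lower bound is consistent with the rapid approximate solutions reported in [1]. We have not settled the cost for mean-reverting prices, or for identically distributed increments with unequal limits.
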